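# Looped Transformers Simulate Dijkstra's Algorithm in an Optimal Number of Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Back de Luca and Fountoulakis showed that a 17-layer looped transformer with graph attention heads simulates Dijkstra's algorithm. Their network takes order $n^2$ loops on $n$ nodes, and its parameters limit the size and the diameter of the graph. In this work, we remove both limits and determine how many loops the architecture needs. One fixed network with three layers and constant width simulates Dijkstra's algorithm in $n-1$ loops on every graph with positive real weights. It makes one matrix-vector product with the graph per loop, and we prove that no network can compute the distances with fewer than $n-1$ such products. For integer weights, one layer of width 15 suffices, and the same layer runs Breadth- and Depth-First Search. Two layers give an exact simulation with softmax attention. Finally, for weights in $\{1,\dots,W\}$ with $W\ge2$, logarithmic precision, and padding rows allowed, we show that the optimal number of loops for shortest paths is $\Theta(n\log W/\log(nW))$.

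## 1 Introduction

Neural networks that execute graph algorithms usually apply one block of layers many times (Veličković et al., 2020; Ibarz et al., 2022). Back de Luca and Fountoulakis (2024) proposed a model for this setting: a looped transformer of constant width in which some attention heads are multiplied by the adjacency matrix. Their main result, Theorem 6.1 of that paper, simulates Dijkstra's algorithm with 17 layers and 3 heads. It holds for rational weights, up to $O(\hat\delta^{-1})$ nodes and diameter $O(\Omega\varepsilon)$. The numbers $\hat\delta,\Omega,\varepsilon$ are built into the parameters, so each network fails on large enough inputs. The construction inspects one node per loop when it searches for a minimum, so a run takes order $n^2$ loops.

In this work, we ask what the same architecture can achieve at best. We give constructions whose parameters do not depend on the graph in any way, together with lower bounds that match their running time.

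**Our contributions:**

1. A fixed 3-layer network simulates Dijkstra's algorithm on all graphs with positive real weights in $n-1$ loops (Theorem 6.1).
2. For integer weights, a 1-layer network with parameters in $\{0,\pm1,\pm2\}$ does the same with logarithmic precision, and also runs Breadth-First Search (BFS) and Depth-First Search (DFS). The earlier multitask network has 19 layers. We also reduce Kosaraju's algorithm from 22 layers to 2, and obtain exact simulation with softmax (Theorems 6.2–6.4).
3. Computing the distances takes $n-1$ products with the adjacency matrix or its transpose, whatever the algorithm and the precision (Theorem 6.5). Hence our main construction is optimal.
4. For bounded integer weights we give matching upper and lower bounds on the number of loops (Theorems 6.6 and 6.7, Corollary 6.8). The optimum is sublinear when $W=n^{o(1)}$.

## 2 Related work

**Empirical:** Recurrent networks trained on the steps of graph algorithms can generalize to larger graphs (Veličković et al., 2020; Ibarz et al., 2022). Our results concern what can be represented, and we do not study training.

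**Theoretical:** The first group of results gives simulations. Giannou et al. (2023) program looped transformers as computers. Huang et al. (2025) extend the construction of Back de Luca and Fountoulakis to hypergraphs and keep its size limit. The closest recent result is by Dutta et al. (2026), who simulate Dijkstra's algorithm in $n-1$ chain-of-thought steps with a two-layer decoder. Like us, they find the minimum by attention. Their tokens hold the whole distance vector, so their width grows with $n$, and they also use bilinear maps. We reach $n-1$ iterations with one network of constant width for all $n$. Li et al. (2026) simulate Word RAM programs, including Dijkstra's algorithm, with polylogarithmically many chain-of-thought steps per instruction.

The second group gives lower bounds. Loukas (2020), Sanford et al. (2024) and Yehudai et al. (2025) derive depth and width bounds from distributed computing and communication, for other ways of presenting the graph. Sun et al. (2019) study graph problems under matrix-vector queries. They prove an $\Omega(n/\log n)$ bound for connectivity with one-sided access to a bipartite adjacency matrix. With the full adjacency matrix, Auza and Lee (2021) find a spanning forest using $O(\log^4n)$ randomized queries. We show that weighted distances are much harder, even with access to both sides.

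We use several known ideas. These are attention to a default token (Weiss et al., 2021), quadratic scores for addressing (e.g., Barceló et al., 2024), and length-dependent scaling of softmax scores (Chiang and Cholak, 2022; Yang et al., 2024). Repeated squaring on $n^3$ padding tokens is from Merrill and Sabharwal (2025). Perturbing an input in a direction invisible to the queries is the standard approach to linear query lower bounds (Graur et al., 2020; Auza and Lee, 2021). Auza and Lee also note that powers of two pack many entries into one answer.

## 3 Preliminaries

A graph on the nodes $1,\dots,n$, with $n\ge2$, is a matrix $A\in\mathbb R_{\ge0}^{n\times n}$ with zero diagonal. An entry $A_{ij}>0$ is the weight of the edge $i\to j$, and $A_{ij}=0$ means that there is no edge. We write $\phi$ for the ReLU, $e_u$ for a standard basis vector, and $[P]\in\{0,1\}$ for the truth value of $P$. Logarithms have base 2 unless written $\ln$.

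Dijkstra's algorithm starts with label $D_s=0$ at the source and $D_i=\infty$ elsewhere. One *step* marks as visited the unvisited node $u$ with the lexicographically smallest pair $(D_u,u)$. Every unvisited out-neighbor $i$ with $D_u+A_{ui}<D_i$ then receives the label $D_u+A_{ui}$ and the predecessor $u$. After $n-1$ steps the labels are the distances (Cormen et al., 2022). For BFS and DFS, a step visits one node, and neighbors are considered in order of index.

**Definition 3.1 (Simulation).** A looped transformer *simulates an algorithm in $T$ loops* if it halts after loop $T$ and, for each $t\le T$, the state of the algorithm after $t$ steps can be read from designated columns after loop $t$.

The input is encoded once. It may depend on $n$, on the source and, for integer weights, on an upper bound $W$ on the weights. It does not otherwise depend on $A$.

## 4 The Architecture

We use the architecture of Back de Luca and Fountoulakis (2024). The state is a matrix $X$ with rows $0,\dots,K-1$, where $K\ge n+1$. Rows $1,\dots,n$ represent the nodes. The $K\times K$ matrix $\tilde A$ contains $A$ in these rows and columns and is zero elsewhere. A head computes

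$$M\,\sigma\big(XW_QW_K^\top X^\top\big)XW_V,\qquad M\in\{I,\tilde A,\tilde A^\top\}.\tag{1}$$

It is a *standard head* if $M=I$ and a *graph head* otherwise. Here $\sigma$ is the hardmax, which spreads weight uniformly over the largest scores of each row.

A layer adds the outputs of its heads to $X$. It then adds the output of a ReLU MLP with three hidden layers, applied to each row. The network is a fixed stack of layers, repeated until the entry `term` of row 0 equals 1. Its *width* is the largest dimension of a parameter matrix. All our constructions except that of Theorem 6.7 use $K=n+1$.

### 4.1 Discussion on the graph heads

In each graph head, fix columns of $W_V$ that form a basis of its column space. We call the corresponding columns of $\sigma(\cdot)XW_V$, restricted to the node rows, the *probes* of the head. The output of the head is determined by the products of $A$, or of $A^\top$, with its probes. The number of probes per loop is

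$$h=\sum_{\text{graph heads}}\operatorname{rank}(W_V).$$

Thus $h=O(1)$ whenever the layers, heads and width are $O(1)$.

A run has *precision $p$* if all entries of the probes, and of $X$ after each attention stage and each MLP, are integer multiples of $2^{-p}$ of absolute value at most $2^p$.

## 5 Simulation Details

### 5.1 Input matrix

Let $N$ be the smallest power of two above $n$. The input has a constant column $1$, the indicator $g=e_0$ of row 0, and the positional encoding $x_i=i/N$. We write $\ell=1-g$. A predecessor $u$ is stored as $x_u$, with 0 meaning none.

To halt after $T$ loops, we initialize a column `count` to $T-1$ and `term` to 0. Each loop adds $\phi(1-\texttt{count})$ to `term` and subtracts 1 from `count`.

We use two facts throughout. First, a head can realize any scores $S_{ik}$ that are a fixed sum of products of a linear function of row $i$ and a linear function of row $k$. Second, an MLP of constant width can overwrite columns with fixed expressions whose ReLUs are nested at most three deep. This follows from $\alpha=\phi(\alpha)-\phi(-\alpha)$. We also use $\min(\alpha,\beta)=\alpha-\phi(\alpha-\beta)$.

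### 5.2 Select a node and read its row

The first subroutine finds a minimum and marks its position in one head. Each node gives row 0 the same score as itself, so only the minimizer attends to row 0.

**Lemma 5.1.** *Let $K=n+1$. Let $\kappa$ be a linear combination of columns with $\kappa_0=0$, with $\kappa_i>0$ on the nodes, and with a unique minimizer $u$ among the nodes. A standard head with scores $S_{ik}=-\kappa_k-\kappa_ig_k$ and value column $c$ outputs*

$$c_0\ \text{ in row }0,\qquad \tfrac12(c_0+c_u)\ \text{ in row }u,\qquad c_u\ \text{ in all other rows.}$$

*A graph head with the same scores, $M=\tilde A^\top$ and value $2g$ outputs $A_{ui}$ at each node $i$, and 0 in row 0.*

*Proof.* Row 0 gives score 0 to itself and negative scores to the nodes. A node $i$ gives score $-\kappa_i$ to row 0 and score $-\kappa_k$ to node $k$. The maximum is $-\kappa_u$. It is attained at $u$, and also at row 0 exactly when $i=u$. For $c=2g$ the output on the node rows is $e_u$, and $(A^\top e_u)_i=A_{ui}$. ∎

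### 5.3 Exact conditional

A fixed ReLU network is Lipschitz. It can therefore neither test the sign of arbitrarily small numbers nor switch off arbitrarily large ones. This is the reason for $\varepsilon$ and $\Omega$ in the earlier construction. A tie in the hardmax performs both tasks exactly.

**Lemma 5.2.** *Suppose that $X$ contains $\ell$, $x$ and the entrywise square $x^2$, where $x_0=0$ and the $x_i$ are distinct. Let $\theta\ge0$ and $c$ be linear combinations of columns with $\theta_0=c_0=0$. One standard head produces an output $o$ with $2o_i-c_i=c_i\,[\theta_i>0]$ for every row $i$.*

*Proof.* Use the value $c$ and the scores $S_{ik}=(\theta_i-x_i^2)\ell_k+2x_ix_k-x_k^2$. Then $S_{i0}=0$, and $S_{ik}=\theta_i-(x_i-x_k)^2$ for $k\ge1$. Row 0 attends only to itself. A row $i\ge1$ attends only to itself if $\theta_i>0$, which gives $o_i=c_i$. If $\theta_i=0$, it attends equally to itself and to row 0, which gives $o_i=c_i/2$. ∎

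## 6 Theoretical analysis

We state the simulation results first and the bounds on the number of loops afterwards. Complete proofs are in Appendix A.

### 6.1 Results on simulation of graph algorithms

**Theorem 6.1.** *There is a looped transformer with 3 layers, at most 2 heads per layer, width $O(1)$, integer parameters and $h=1$ that simulates Dijkstra's algorithm in $n-1$ loops, for every $n$ and every graph with positive real weights. Its input matrix depends only on $n$ and the source.*

*Proof Overview:* The first layer marks the unvisited nodes of smallest label. The second breaks ties and reads a row of $A$ using Lemma 5.1. The third relaxes the edges using Lemma 5.2. No bound on the weights, or on the gaps between path lengths, is needed.

With integer weights, the three stages fit in one layer.

**Theorem 6.2.** *There is a looped transformer with 1 layer, 2 heads, width 15 and parameters in $\{0,\pm1,\pm2\}$ that, depending on its input matrix, simulates*

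1. *Dijkstra's algorithm in $n-1$ loops with precision $O(\log(nW))$, for every $n$, every $W$ and all weights in $\{1,\dots,W\}$;*
2. *BFS or DFS in $n$ loops with precision $O(\log n)$, on every unweighted directed graph.*

**Theorem 6.3.** *There is a looped transformer with 2 layers, 3 heads and width $O(1)$ that simulates Kosaraju's strongly connected components algorithm in $2n$ loops with precision $O(\log n)$, on every unweighted directed graph.*

**Theorem 6.4.** *If $\sigma$ is the softmax at temperature 1, there is a looped transformer with 2 layers, at most 2 heads per layer and width $O(1)$ that exactly simulates the three algorithms of Theorem 6.2, on the same graphs and in the same numbers of loops.*

*Proof Overview:* The positional encoding, added to an integer label, breaks ties. A multiple of the row of $A$ masks the non-neighbors. An offset in the relaxation rule turns Dijkstra's algorithm into BFS or DFS. For Kosaraju's algorithm, the labels of visited nodes record the finishing order. For softmax, we round an approximate minimizer to an exact indicator, and then use heads whose weights are known in closed form.

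### 6.2 Lower bounds on the number of loops

The next two theorems allow any parameters, any attention function and any number of rows. The answer may be any function of the final $X$, so the network need not follow Dijkstra's algorithm.

**Theorem 6.5.** *Suppose that a looped transformer with $h$ probes per loop computes the distances from node 1 within $T$ loops on all $n$-node graphs with positive real weights. Then*

$$hT\ge n-1.$$

*If it is only required to be correct on undirected graphs, then $hT>n-\sqrt{2n}$.*

The network of Theorem 6.1 attains the first bound with equality. Every network of constant size needs $\Omega(n)$ loops.

**Theorem 6.6.** *Consider a looped transformer with $h$ probes per loop that runs for at most $T$ loops with precision $p$.*

1. *If it computes the distance from node 1 to node $n$ for all weights in $\{1,\dots,W\}$, where $W\ge2$, then*
$$hT\ge\frac{\lfloor n/2\rfloor\log W}{3\log(nW4^p+1)}.$$
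*For $W=2$, the same bound holds for deciding reachability or strong connectivity.*
2. *Suppose that its parameters and input matrix are random, independently of $A$. If it computes the distance between two fixed nodes with probability at least $2/3$ on every undirected graph with weights in $\{1,2,3\}$, then $hT=\Omega(n/(p+\log n))$.*

*Proof Overview:* A run cannot detect a perturbation $\alpha\beta^\top$ of $A$ when $\alpha$ and $\beta$ are orthogonal to the appropriate probes. For real weights, we combine such perturbations so that the diagonal stays zero and some distance changes. For integer weights, we find one with small entries that changes exactly one edge of an unavoidable path. The randomized bound follows from set disjointness.

### 6.3 A matching upper bound for small weights

For small $W$, Theorem 6.6 leaves room to beat one loop per node. This is possible with padding rows.

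**Theorem 6.7.** *There is a looped transformer with $O(1)$ layers, heads and width with the following property. For all $n$, $W$ and $1\le k\le n$, it computes all pairwise distances for weights in $\{1,\dots,W\}$, using $n^3+n+1$ rows, precision $O(k\log(W+1)+\log n)$, and*

$$O\big(n/k+k\log(W+1)+\log n\big)\ \text{loops}.$$

**Corollary 6.8.** *Let $W\ge2$. For networks of constant size with precision $O(\log(nW))$ and any number of rows, the optimal number of loops for single-source distances is*

$$\Theta\!\left(\frac{n\log W}{\log(nW)}\right).$$

*Proof.* The lower bound is Theorem 6.6. For $W>n$, the upper bound is Theorem 6.2. For $W\le n$, use Theorem 6.7 with $k=\lceil\log n/\log(W+1)\rceil$. ∎

## 7 Limitations

Our parameters are fixed, but the number of bits in $X$ grows with the input, as it must in order to store the answer. Theorems 6.1 and 6.4 assume exact real arithmetic. In Theorems 6.2–6.4, the input contains a large number that serves as infinity. In Theorem 6.4 it also contains scaling constants such as $\ln n$.

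The lower bounds apply when the graph is accessed through heads of the form (1), and not when edges are supplied as tokens. They do not cover 0/1 matrices, so we do not claim that our loop counts are optimal for unweighted graphs.

## 8 Conclusion and Future Work

A small, fixed looped transformer runs Dijkstra's algorithm on every weighted graph, and it accesses the graph the minimum possible number of times. For integer weights, the optimal number of loops at logarithmic precision is determined up to a constant factor for every $W\ge2$.

We leave two questions open. Does reachability in unweighted directed graphs need $n^{1-o(1)}$ loops at logarithmic precision? Can the sublinear bound of Corollary 6.8 be reached without padding rows?

## A Proofs of Theorems

Scratch columns are zero at the start of every loop and are erased by its last MLP. Halting is handled as in Section 5.1.

### A.1 Proof of Theorem 6.1

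**Implementation overview:** The input also contains $Ng$ and $x^2$. At each node $i$ we maintain

$$a_i=[i\text{ is unvisited}],\qquad f_i=[D_i<\infty],\qquad \chi_i=a_if_i,$$

the predecessor $\pi_i$, and a value $d_i$ that equals $D_i$ if $f_i=1$ and 0 otherwise. These five columns vanish in row 0. Their initial values depend only on $n$ and $s$. We show that one loop performs one step. An unvisited node exists in each of the $n-1$ loops.

**Layer 1: mark the minima.** Use a standard head with value $Ng$ and scores

$$S_{ik}=(d_i+1)\chi_k-d_k-\ell_k.$$

The score of row 0 is 0. The score of a node $k$ is $d_i-d_k$ if $\chi_k=1$, and is negative if $\chi_k=0$.

Suppose that $\chi_i=1$. If some $k$ has $\chi_k=1$ and $d_k<d_i$, then row 0 receives no weight and the output is 0. Otherwise row 0 is one of at most $n+1$ maximizers, and the output is at least $N/(n+1)\ge1$.

The MLP stores the minimum of $\chi$ and this nonnegative output in a column $m$. Thus $m_i=1$ if $i$ is unvisited and its label is finite and smallest among the unvisited nodes. Otherwise $m_i=0$.

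**Layer 2: select and read.** Put $\kappa=2\ell-m-a+x$. Then $\kappa_0=0$. We have $\kappa_i=x_i$ at marked nodes, $\kappa_i=1+x_i$ at other unvisited nodes, and $\kappa_i=2+x_i$ at visited nodes. The unique minimizer is the node $u$ chosen by Dijkstra's algorithm, including when all unvisited labels are infinite.

Apply Lemma 5.1. The graph head writes $w_i=A_{ui}$, with $w_0=0$. The standard head sends the values $(d,f,x,2g)$ to scratch columns $(y,r,z,o)$. These columns equal $(d_u,f_u,x_u,0)$ at nodes $i\ne u$ and $(0,0,0,2)$ in row 0. Also $o_u=1$.

The MLP replaces $a$ by $a'=a-o+2g$, which marks $u$ as visited. It also writes

$$\theta=\min\Big\{\min(a',r),\ \min\big(w,\ \phi(d-y-w)+1-f\big)\Big\}.$$

This expression has nesting depth three, and its four arguments are nonnegative. It vanishes in row 0 and at all visited nodes, including $u$. At an unvisited node $i$, it is positive exactly when $D_u<\infty$, $A_{ui}>0$, and either $D_i=\infty$ or $D_u+A_{ui}<D_i$. This is the update condition of the algorithm.

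**Layer 3: relax.** Apply Lemma 5.2 with the test $\theta$ and the three values

$$y+w-d,\qquad z-\pi,\qquad \ell-f.$$

They all vanish in row 0, and they share one head. The MLP adds the resulting conditional increments to $d$, $\pi$ and $f$. Where $\theta_i>0$, this gives $d_i=D_u+A_{ui}$, $\pi_i=x_u$ and $f_i=1$. Nothing changes elsewhere. The new $f$ is linear in the inputs of the MLP, so the same MLP can reset $\chi$ to $\phi(a+f-1)$.

**Specifications of the architecture:** The layers have 1, 2 and 1 heads. All coefficients are fixed integers. The only graph head has a value matrix of rank one. ∎

### A.2 Proof of Theorem 6.2

**Implementation overview:** Let $B\ge2$ be an integer, chosen below. The 15 columns are

$$1,\ g,\ G,\ x,\ d,\ v,\ \pi,\ y,\ z,\ w,\ b,\ \tau,\ \iota,\ \texttt{count},\ \texttt{term}.$$

Here $G=2Bg$, and $d$ holds the labels. The column $v$ equals $2B$ at visited nodes and 0 at unvisited nodes. The columns $d,v,\pi$ vanish in row 0, and initially $v=\pi=0$. The columns $y,z,w,b$ are scratch. The columns $\tau$ and $\iota\in\{0,1\}$ have the same value in every row.

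Both heads use the scores of Lemma 5.1 with $\kappa=d+x+v$. The standard head adds the values $(d,x,2G)$ to $(y,z,v)$. The graph head has $M=\tilde A^\top$ and adds the values $(2g,G)$ to $(w,b)$. The MLP computes

$$\gamma=d-y-w-v-\tau,\qquad \Delta=\phi(\gamma)-\phi(\gamma-b),$$

and performs

$$d\leftarrow d-\Delta,\qquad \pi\leftarrow\phi(\pi-\Delta)+\phi\big(z-\phi(1-\Delta)\big),\qquad \tau\leftarrow\tau+\iota,\tag{2}$$

together with $v\leftarrow v-2G$.

**Lemma A.1.** *Suppose that $A$ is an integer matrix, the labels are integers in $[0,B]$, and $\tau\ge-2$ is an integer. Let $u$ be the unvisited node with the smallest $(d_u,u)$, and suppose that $d_u+1+\tau\ge0$. Then one loop marks $u$ as visited. Every unvisited out-neighbor $i$ with $d_u+A_{ui}+\tau<d_i$ receives the label $d_u+A_{ui}+\tau$ and $\pi_i=x_u$. No other label or predecessor changes.*

*Proof.* Unvisited nodes have $\kappa_i<B+1\le2B$, and visited nodes have $\kappa_i>2B$. The fractional parts $x_i$ increase with $i$, so $u$ is the unique minimizer.

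By Lemma 5.1, the heads give $w_i=A_{ui}$ and $b_i=BA_{ui}$. They give $y_i=d_u$ and $z_i=x_u$ at nodes $i\ne u$. They add $2B$ to $v_u$ and $4B$ to $v_0$, and the MLP removes the latter.

Since $b\ge0$, we have $\Delta=\min(\phi(\gamma),b)$. In row 0 and at non-neighbors, $b_i=0$, so $\Delta_i=0$. At visited nodes, including $u$, we have $\gamma_i\le B+2-2B\le0$, so again $\Delta_i=0$. At an unvisited out-neighbor,

$$\gamma_i=d_i-(d_u+A_{ui}+\tau)\le B\le b_i,$$

so $\Delta_i=\phi(\gamma_i)$. This is the stated label update. Finally, $\Delta_i$ is an integer and $\pi_i,z_i\in[0,1)$. Hence (2) keeps $\pi_i$ when $\Delta_i=0$ and replaces it by $z_i$ when $\Delta_i\ge1$. ∎

**Dijkstra's algorithm.** Take $B=nW$ and $\tau=\iota=0$. Set $d_s=0$ and all other labels to $B$. A finite candidate label is the length of a simple path, so it is below $B$. A node with label $B$ causes no update. Thus $B$ behaves as $\infty$, and Lemma A.1 is one step of the algorithm.

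**Breadth-First Search.** Take $B=n^2$, $\tau=0$ and $\iota=1$. Set $d_s=0$ and all other labels to $B$. The candidate label in loop $t$ is $\lambda_t=d_u+t$. The selected labels never decrease, so $\lambda_t$ strictly increases.

As long as the selected labels are below $B$, induction gives $\lambda_t\le t(t+1)/2<B$. Hence exactly the undiscovered out-neighbors, those with label $B$, are updated. Nodes are therefore selected by time of discovery and then by index, which is the order of the BFS queue. Once the queue is empty, the selected label is $B$, and labels and predecessors stay fixed.

**Depth-First Search.** Take $B=3n$, $\tau=-2$ and $\iota=0$. We allow any initial integer labels in $[n+2,B]$. To start from $s$, use $d_s=B-1$ and $B$ elsewhere. The candidate label is $d_u-1$. The smallest unvisited label drops by at most one per loop, so Lemma A.1 applies throughout.

The candidate is below every unvisited label. So all unvisited out-neighbors of $u$ are updated, and their common label is below that of every other unvisited node. By induction:

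- an unvisited node with a visited in-neighbor points to the most recently visited one;
- the more recent that in-neighbor, the smaller the label;
- all other unvisited nodes keep their initial labels, which are larger still.

The network therefore selects the first unvisited out-neighbor of the most recently visited node that has one. If there is none, it starts a new tree at the unvisited node with the smallest initial label, breaking ties by index. This is DFS, because a finished node has no unvisited out-neighbor and the recursion stack is ordered by time of visit.

**Specifications of the architecture:** The MLP carries the nine nonnegative quantities $1,G,\pi,y,z,w,b,\iota,\phi(1-\texttt{count})$. Its three hidden layers additionally contain, in order,

- $\phi(\gamma)$ and $\phi(\gamma-b)$;
- $\Delta$, $\phi(1-\Delta)$ and $\phi(\pi-\Delta)$;
- $\Delta$, $\phi(\pi-\Delta)$ and $\phi(z-\phi(1-\Delta))$.

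So the width is 15, and every coefficient lies in $\{0,\pm1,\pm2\}$. All entries are multiples of $1/(2N)$ and are bounded by a polynomial in $nW$, with $W=1$ for the two searches. ∎

### A.3 Proof of Theorem 6.3

**Implementation overview:** Kosaraju's algorithm runs DFS on $A$. It then runs DFS on the reversed graph, taking roots in decreasing order of finishing time. The trees of the second search are the strongly connected components (Cormen et al., 2022). We use the DFS layer of Appendix A.2, with $B=3n$ and all initial labels equal to $B$, and make four changes.

**Roots.** Initialize $\pi=x$, and let the standard head send $\pi$ to $z$ in place of $x$. An updated node then inherits $\pi_u$. So every visited node stores the encoding of its root.

**Direction.** Use a head with $M=\tilde A^\top$ and values $(2g^+,G^+)$, and a head with $M=\tilde A$ and values $(2g^-,G^-)$. Both add to $(w,b)$. Initially $(g^+,G^+)=(g,G)$ and $(g^-,G^-)=(0,0)$. Exchanging the two pairs reverses the graph.

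**Finishing order.** The MLP also subtracts from $d$ the quantity

$$\phi\big(1-g-\phi(d-y)-\phi(1-v)\big).$$

It is zero in row 0 and at unvisited nodes. It is zero at $u$, because $d_u-y_u=d_u/2\ge1$. At a previously visited node it equals $[d_i\le d_u]$. Labels of visited nodes do not affect the search while they stay in $[0,B]$.

We claim that, during the first search, each visited node has $d_i=B-r_i$, where $r_i$ is the number of visited nodes that finish after $i$. A node $u$ of depth $j$ is selected with label $B-j$. The visited nodes that finish after $u$ are exactly its $j$ proper ancestors, so $r_u=j$. These ancestors have $r_i<j$, and their values do not change. Every other previously visited node has $r_i\ge j$, that is, $d_i\le d_u$, and its value $r_i$ increases by one. This is the subtraction above, and the claim follows by induction.

**Second search.** A column $q$ starts at $4Bn$, and the first layer decreases it by $4B$ in every loop, using a stored constant column. Hence $|q|=\phi(q)+\phi(-q)$ is 0 in loop $n$ and at least $4B$ in all other loops. If $|c|\le4B$, then

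$$\phi(c-|q|)-\phi(-c-|q|)$$

equals $c$ in loop $n$ and 0 otherwise. The second layer has no heads. It uses this expression to apply, in loop $n$ only, the assignments

$$d\leftarrow(2B-n)\ell-d,\qquad v\leftarrow0,\qquad\pi\leftarrow x,\qquad(g^+,G^+)\leftrightarrow(g^-,G^-).$$

The vector $(2B-n)\ell$ is stored in the input, and each increment has absolute value at most $4B$.

The new labels are $2n+r_i\in[2n,3n-1]$. By Appendix A.2, the next $n$ loops run DFS on the reversed graph with roots in increasing order of $r_i$, as required. In this search a node is selected with a label of at least $n+1$ and is then decremented at most $n-1$ times, so all labels stay in $[0,B]$. At the end, $\pi$ identifies the components. All entries are multiples of $1/(2N)$ and polynomially bounded in $n$. ∎

### A.4 Proof of Theorem 6.4

**Implementation overview:** We keep the state and the updates (2) of Appendix A.2. We replace the attention stage by two softmax layers that produce exactly

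$$y_i=d_u,\qquad z_i=x_u,\qquad w_i=A_{ui},\qquad b_i=BA_{ui},$$

with $w_0=b_0=0$, and that add $2B$ to $v_u$ alone. The correction $v\leftarrow v-2G$ is dropped. The proof of Lemma A.1 and its three applications then hold unchanged. The constant columns used below are added to the input.

**Layer 1: an exact indicator.** Use the scores $S_{ik}=-2nN(\kappa_k+G_k)$ and the value column $J_k=8Bk$. The numbers $\kappa_k+G_k$ are multiples of $1/N$, and $u$ is their unique minimizer over all rows. So each row other than $u$ receives weight at most $e^{-2n}$. The output $\hat J$ therefore satisfies

$$|\hat J-J_u|\le n\cdot e^{-2n}\cdot8Bn\le2B.$$

It follows that

$$F_i=\phi(J_i-\hat J-2B)+\phi(\hat J-J_i-2B)$$

is 0 for $i=u$ and at least $4B$ otherwise. For any column $c$ with entries in $[0,2B]$, we get $\phi(c-F)=c_ue_u$. The MLP uses this to write $e_u$, $d_ue_u$ and $x_ue_u$ to scratch columns, to add $2Be_u$ to $v$, and to erase $\hat J$.

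**Layer 2: exact reading.** The standard head has scores $S_{ik}=(\ln n)[k=u]$. There are $n$ rows other than $u$, so $u$ receives weight exactly $1/2$. The values $2d_ue_u$ and $2x_ue_u$ give $y$ and $z$.

The graph head has scores $S_{ik}=[i=u](\ln n)g_k$. Define a column $\nu$ by

$$\nu_0=\frac{2n}{n-1},\qquad \nu_k=-\frac2{n-1}\quad(k\ge1).$$

A row $i\ne u$ attends uniformly and obtains the mean of $\nu$, which is 0. Row $u$ puts weight $1/2$ on row 0 and total weight $1/2$ on the nodes, so it obtains 1. The values $\nu$ and $B\nu$ thus yield $e_u$ and $Be_u$. Multiplication by $\tilde A^\top$ gives $w$ and $b$. The MLP applies (2). ∎

### A.5 Proof of Theorem 6.5

Fix a run on $A$ with at most $T$ loops. Let $L$ be the set of probes multiplied by $A^\top$, and let $R$ be the set of probes multiplied by $A$. Then $|L|+|R|\le hT$.

**Lemma A.2.** *Suppose that $E^\top z=0$ for all $z\in L$ and $Ez=0$ for all $z\in R$. Then the runs on $A$ and on $A+E$ are identical. This holds in particular if $E$ is a linear combination of matrices $\alpha\beta^\top$ with $\alpha\in L^\perp$ and $\beta\in R^\perp$.*

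*Proof.* The initial matrices agree. If the states agree before a layer, then its probes agree. Their products with the two graphs agree by assumption, so the states agree after the layer. In particular, both runs halt in the same loop. ∎

**The hard instance.** Let $A_{ij}=|i-j|$. The distance from 1 to $i$ is $i-1$. It suffices to find $E$ as in Lemma A.2 with zero diagonal and with $E_{ij}\ne0$ for some $i<j$.

Indeed, choose a small $\epsilon$ with $\epsilon E_{ij}<0$. Then $A'=A+\epsilon E$ has positive off-diagonal entries, and its distances satisfy

$$D'_j\le D'_i+A'_{ij}<D'_i+j-i.$$

They cannot satisfy both $D'_i=i-1$ and $D'_j=j-1$. So the network is wrong on $A$ or on $A'$.

**Directed graphs.** Suppose that $hT\le n-2$. Let $I$ be the set of positions that occur as the first nonzero coordinate of a vector in $L^\perp$. Let $J$ be the set of positions that occur as the last nonzero coordinate of a vector in $R^\perp$. Choose such vectors $\alpha^i$ for $i\in I$ and $\beta^j$ for $j\in J$. By echelon form,

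$$|I|+|J|=\dim L^\perp+\dim R^\perp\ge n+2.$$

In particular $I\cap J\ne\emptyset$, so $a=\min I$ and $b=\max J$ satisfy $a\le b$. Put $I'=I\cap[a,b]$ and $J'=J\cap[a,b]$. Then

$$|I'|+|J'|\ge n+2-(n-b)-(a-1)=b-a+3.$$

The set $\Pi=(\{a\}\times J')\cup(I'\times\{b\})$ thus has at least $b-a+2$ pairs $(i,j)$, all with $i\le j$.

For each of these pairs, the diagonal of $\alpha^i(\beta^j)^\top$ is supported in $[a,b]$, which has only $b-a+1$ positions. Hence some combination

$$E=\sum_{(i,j)\in\Pi}c_{ij}\,\alpha^i(\beta^j)^\top,$$

with coefficients not all zero, has zero diagonal.

Among the pairs with $c_{ij}\ne0$, take one that maximizes $j-i$. A different pair $(i',j')$ can contribute to $E_{ij}$ only if $i'\le i$ and $j'\ge j$. This forces $j'-i'>j-i$, so its coefficient is zero. Therefore $E_{ij}=c_{ij}\alpha^i_i\beta^j_j\ne0$. Since the diagonal of $E$ is zero, $i<j$.

**Undirected graphs.** Suppose that $hT\le n-\sqrt{2n}$. The space $Z=(L\cup R)^\perp$ has dimension $k\ge\sqrt{2n}$. The symmetric matrices with columns in $Z$ form a space of dimension $k(k+1)/2>n$. This space contains a nonzero $E$ with zero diagonal. Such an $E$ satisfies Lemma A.2 and has a nonzero entry above the diagonal, and $A+\epsilon E$ is symmetric. ∎

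### A.6 Proof of Theorem 6.6

**Part 1.** Put $m=\lfloor n/2\rfloor$, $\mu=\lfloor W/2\rfloor$ and $\rho=\lfloor\sqrt\mu\rfloor\ge1$. Name the nodes $a_i=2i-1$ and $b_i=2i$ for $1\le i\le m$. Let $A$ consist of the cycle $1\to2\to\dots\to n\to1$ and all edges $a_k\to b_j$ with $j<k$. Every edge has weight $\mu$. The only edges that increase the node index are the edges $r\to r+1$. So the only simple path from 1 to $n$ uses all of them.

Call $i$ *left-good* if $L^\perp$ contains an integer vector $\alpha$, supported on $a_i,\dots,a_m$, with $\alpha_{a_i}\ne0$ and $\|\alpha\|_\infty\le\rho$. Call $i$ *right-good* if $R^\perp$ contains an integer vector $\beta$, supported on $b_1,\dots,b_i$, with $\beta_{b_i}\ne0$ and $\|\beta\|_\infty\le\rho$.

We count the exceptions by the pigeonhole argument of Siegel's lemma. Let $U$ be the set of indices that are not left-good. Consider the vectors with entries in $\{0,\dots,\rho\}$ supported on $\{a_i:i\in U\}$. No two have the same inner products with all probes in $L$. Otherwise, the first nonzero coordinate of their difference would give a left-good index in $U$.

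After multiplication by $2^p$, each inner product is an integer of absolute value at most $m\rho4^p$. It therefore takes at most $Q=nW4^p+1$ values. Hence $(\rho+1)^{|U|}\le Q^{|L|}$. The same argument with the last nonzero coordinate bounds the number of indices that are not right-good. Consequently, if

$$m\log(\rho+1)>hT\log Q,$$

then some $i$ is both left-good and right-good.

Choose its vectors with $\alpha_{a_i},\beta_{b_i}>0$, and put $A'=A-\alpha\beta^\top$. Only entries $(a_k,b_j)$ with $k\ge i\ge j$ can change. Each of them equals $\mu$ in $A$ and changes by at most $\rho^2\le\mu$. So $A'$ has entries in $\{0,\dots,W\}$.

Exactly one edge of the path from 1 to $n$ changes, namely $a_i\to b_i$. It becomes lighter or disappears, so the distance from 1 to $n$ changes. By Lemma A.2 the output does not change, which is a contradiction.

Thus $hT\log Q\ge m\log(\rho+1)$. The stated bound follows from $(\rho+1)^3\ge2(\mu+1)>W$.

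If $W=2$, then $\mu=\rho=1$ and the edge disappears. In that case $A$ is strongly connected, while $n$ is unreachable from 1 in $A'$.

**Part 2.** We use the following theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two parties with shared randomness need $\Omega(M)$ bits of communication to decide, with probability at least $2/3$, whether their subsets of $\{1,\dots,M\}$ intersect.

Let $m=\lfloor(n-2)/2\rfloor$, and let the parties hold $\xi,\eta\in\{0,1\}^{m\times m}$. Form a complete bipartite graph with sides of size $m$ and weights $3-\xi_{ij}-\eta_{ij}$. Join a node $s$ to the whole left side and a node $s'$ to the whole right side by edges of weight 1. Leave any remaining node isolated. The distance from $s$ to $s'$ is 3 exactly when $\xi_{ij}=\eta_{ij}=1$ for some $i,j$.

The adjacency matrix is a sum $A_1+A_2$ of symmetric matrices with bounded integer entries, one known to each party. Both parties run the network with the same random choices. For each probe $z$ they exchange $A_1z$ and $A_2z$, which costs $O(n(p+\log n))$ bits. Hence $hTn(p+\log n)=\Omega(m^2)$. ∎

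### A.7 Proof of Theorem 6.7

**Implementation overview:** We read $k$ rows of $A$ per loop, unpack all entries in parallel, and apply repeated squaring. Besides row 0 and the node rows, there is one row for each triple $(i,j,l)\in\{1,\dots,n\}^3$. Row $r$ has the positional encoding $x_r=r$ and its square. All program variables are integers and vanish in row 0, so we use $\ell$ as the constant 1. Each of the following operations takes $O(1)$ layers.

1. *Conditional assignment.* Integer comparisons are ReLU expressions, since $[\alpha\ge\beta]=\min(1,\phi(\alpha-\beta+1))$. Lemma 5.2 then applies any increment conditionally on such a test.
2. *Product with the graph.* The scores $2x_rx_{r'}-x_{r'}^2$ make every row attend only to itself. A graph head with these scores multiplies a chosen column by $\tilde A^\top$.
3. *Lookup of a minimum.* Let each row $r$ have a fixed integer address $\alpha_r$ and a fixed integer tag $\beta_r$, where every address occurs as a tag. Let the column $c$ have entries in $[0,C)$. With $C\beta$ and $C\beta^2$ stored in the input, use the scores
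$$2\alpha_r(C\beta_{r'})-C\beta_{r'}^2-c_{r'}=C\alpha_r^2-C(\alpha_r-\beta_{r'})^2-c_{r'}.$$
The maximizers are the rows with tag $\alpha_r$ and the smallest $c$ among those rows. So the value $c$ returns this minimum. With a unique matching tag, this is an ordinary read. Row 0, and every row that does not need the result, addresses a tag held only by row 0.

**The program.** Put $\omega=\lceil\log(W+1)\rceil$, $B=nW$ and $C=2^{k\omega}+2B+1$. Each row other than row 0 keeps the loop number $t$. Every instruction below is conditioned on $t$ and on stored flags that identify the rows concerned. All constants are stored in the input. Each triple row has registers $Y$ and $D$, initially zero.

*Reading, for $\lceil n/k\rceil$ loops.* Node $i$ belongs to block $t_i=\lceil i/k\rceil$. In loop $t$, use the probe

$$z_i=2^{\omega(kt_i-i)}\,[t=t_i].$$

Node $j$ receives $\sum_iz_iA_{ij}<2^{k\omega}$. The base-$2^\omega$ digits of this number are the entries $A_{ij}$ of block $t$. When $t=t_i$, row $(i,j,l)$ copies this number from node $j$ into $Y$.

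*Unpacking, for $k\omega$ loops.* Let $H=2^{k\omega-1}$. Each triple row computes $\zeta=[Y\ge H]$ and sets $Y\leftarrow2(Y-H\zeta)$. This lists the bits of $Y$, starting from the most significant. The bits of $A_{ij}$ appear during $\omega$ consecutive loops that depend only on $i,n,k,\omega$. During those loops, set $D\leftarrow2D+\zeta$. Row $(i,j,l)$ ends with $D=A_{ij}$.

*Initialization, for one loop.* If $i\ne j$ and $D=0$, set $D\leftarrow B$.

*Squaring, for $\lceil\log n\rceil$ loops.* Row $(i,j,l)$ reads $D$ from rows $(i,l,1)$ and $(l,j,1)$ and adds the two values. It then replaces $D$ by the minimum of these sums over the rows $(i,j,\cdot)$. This performs

$$D_{ij}\leftarrow\min_l\,(D_{il}+D_{lj}).$$

The term $l=j$ keeps $D_{ij}\le B$. By induction, after $r$ squarings $D_{ij}$ is the minimum of $B$ and the length of a shortest walk from $i$ to $j$ with at most $2^r$ edges. Every finite distance is below $B$. So the final values are the distances, with $B$ representing $\infty$.

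**Specifications of the architecture:** The loop body is a fixed list of operations, so the numbers of layers and heads and the width are constant. The run takes $\lceil n/k\rceil+k\omega+1+\lceil\log n\rceil$ loops. Every column used in a lookup has entries in $[0,C)$. All entries are multiples of $1/2$ of absolute value at most $2^{O(k\omega)}n^{O(1)}$, which gives the stated precision. ∎
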